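# No Free Learning from Public Prices in Repeated Bilateral Trade with Adverse Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated bilateral trade under adverse selection, where each trader's value may depend on the other's private signal. Signals are one-dimensional. The traders know the market and play an equilibrium that maximizes their total surplus, assumed to be in cutoffs when prices are public. The learner sees only acceptance bits and competes with the best single price.

With private values of bounded density, budget-balanced posted prices achieve regret $\widetilde O(T^{3/4})$. We first show that under adverse selection they suffer linear regret, even in a fixed *stable* market, whose equilibrium depends on the prices in a Lipschitz way. We then determine the cost of repair. On fixed stable markets, public prices with total subsidy $B\le cT^{3/4}$ have minimax regret $\widetilde\Theta(T/(1+B)^{1/3})$, where $c$ is a small constant. Without stability, regret plus subsidy can be linear.

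Finally, we consider private offers, in which each trader sees only their own price, drawn from an announced lottery. Against oblivious sequences of markets, with a subsidy of at most $\varepsilon\le cT^{-1/4}$ per trade, their minimax regret is $\widetilde\Theta(\min\{T,\sqrt T/\varepsilon\})$. On stable markets they achieve $\widetilde O(T^{3/4})$ with no subsidy.

## 1 Introduction

In repeated bilateral trade, a platform quotes prices to a seller and a buyer, observes who accepts, and tries to match the gain from trade of the best fixed price. For values of bounded density, the minimax regret is of order $T^{2/3}$ under independence and $T^{3/4}$ in general, and neither rate needs a subsidy [2, 3]. If early profits may pay for later deficits, $\widetilde O(T^{3/4})$ is achievable against any oblivious adversary [5]. Cheng, Zhao, Zhao and Li [1] recently determined the cost of adapting between independent and correlated values. They motivate dependence by Akerlof's market for lemons [9] and by common values [11].

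All of these results assume *private* values. The two values may be correlated, but each trader knows their own. The buyer of a used car does not know his. He infers it from the seller's willingness to sell, so changing the price offered to one side changes the behavior of the other. This leads to our question:

> *Can a platform learn a good price in a market with adverse selection, and what does learning cost?*

The gain from trade is never observed. Existing algorithms for dependent values estimate it by worsening one trader's price while the other trader's behavior stays fixed. In a lemons market this experiment fails. Lowering the seller's price leaves only the worst goods on offer, the buyers withdraw, and the market being measured disappears.

We answer the question for one-dimensional signals and for traders who know the market and coordinate on their best equilibrium (assumptions (A1)–(A3) below). There are three main findings.

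- **Budget-balanced public prices cannot learn.** Even in a fixed stable market, a total subsidy of $B\le cT^{3/4}$ forces regret $\Omega(T/(1+B)^{1/3})$. In particular, weak budget balance forces linear regret. Without stability, regret plus subsidy is $\Omega(T)$ already with two types per side (Theorem 1).

- **This subsidy frontier is tight for fixed stable markets.** Given the stability constant, a public-price algorithm matches the lower bound up to logarithms. With high probability it pays no subsidy at all if supply and demand slope the usual way (Theorem 2).

- **Private offers learn changing markets at a new optimal rate.** With a subsidy of at most $\varepsilon\le cT^{-1/4}$ per trade, the minimax regret against oblivious sequences of markets is $\widetilde\Theta(\min\{T,\sqrt T/\varepsilon\})$ (Theorems 3 and 4). The upper bound needs no continuity, independence or uniqueness of equilibrium, and uses only the trade bit. On stable markets, private offers give $\widetilde O(T^{3/4})$ with no subsidy.

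Thus, on stable markets, a platform can have any two of public prices, zero subsidy and sublinear regret, but it cannot guarantee all three.

### 1.1 Techniques and challenges

**Hiding surplus from public prices.** We build a market that trades at high prices and unravels at low ones. The surplus of the most eager sellers can then be measured only while paying buyers to stay. We place the checkerboard perturbation of [1] in that region, so that every informative round needs a constant expected subsidy.

**Measuring surplus in equilibrium.** A seller's surplus is an integral of trade probabilities along a curve on which buyer participation is constant. The curve is unknown, and locating one point on it to accuracy $\delta$ takes about $\delta^{-2}$ rounds. A multilevel estimator evaluates the whole integral for the same cost, up to logarithms.

**Probing without unravelling.** A private offer can probe one trader without the other knowing whether a probe occurred. The possibility of a probe still worsens the pool of partners, which can destroy a fragile equilibrium. We show that improving both prices by $\gamma$ compensates for probing at rate $\gamma$. The subsidy therefore limits both the coarseness of the price grid and the probing rate, which gives $\sqrt T/\varepsilon$.

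The matching lower bound must also stop the learner from using the buyer's knowledge of the market as a measuring device. We hide the relevant parameter in a direction to which his decision is insensitive.

### 1.2 Related work

**Bilateral trade in online learning.** The model is due to [2], and the two-price estimator of the gain from trade appears in [3, 4]. Global budget balance and the grid of slightly subsidized prices come from [5]. Tight rates under that constraint and its relaxations are given in [6–8]. These papers and [1] assume private values. We know of no earlier regret bound for bilateral trade with interdependent values.

**Adverse selection.** Wilson [10] observed that demand can slope upward in Akerlof's market, which is the phenomenon behind Theorem 1(i). Recent work bounds the efficiency of mechanisms and equilibria for a known interdependent market [12, 13]. Einav, Finkelstein and Cullen [14] estimate welfare in selection markets from price variation together with cost data. Our learner sees no costs or qualities.

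**Experiments in equilibrium.** Holding one side's participation fixed by adjusting its price resembles Weyl's insulating tariffs [15]. Wager and Xu [16] use small individual perturbations that barely move a smooth mean-field equilibrium. Our private probes share that idea, but must also protect equilibria that an arbitrarily small perturbation would destroy. The multilevel estimator follows Giles [17].

## 2 Problem Setting

A market has signals $(U,W)$, with a joint density on $[0,1]^2$ and uniform marginals, and measurable value functions $s,b:[0,1]^2\to[0,1]$. The seller sees $U$ and has value $s(U,W)$. The buyer sees $W$ and has value $b(U,W)$. Small signals denote eager traders. Step functions represent markets with finitely many types.

A sequence of markets $\nu_1,\dots,\nu_T$, with $T\ge2$, is chosen in advance. We speak of a *fixed market* when all $\nu_t$ are equal. In round $t$, two fresh traders arrive. They know $\nu_t$ and the learner does not. The round proceeds as follows.

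1. The learner announces an *offer*, which is a pair of distributions $(\mu_S,\mu_B)$ on $[0,1]$.
2. Prices $P_t\sim\mu_S$ and $Q_t\sim\mu_B$ are drawn independently.
3. Each trader sees the announcement, their own signal and their own price. The two then simultaneously accept or reject.
4. If both accept, they trade, with payoffs $P_t-s$ and $b-Q_t$. Otherwise both get zero.
5. The learner sees both prices and both acceptance bits.

An offer is *public* if both distributions are point masses. A *public-price algorithm* uses only public offers, and may randomize among them. Unrestricted offers are called *private offers*. With private values the distinction is immaterial.

**Instance classes.** The class $\mathcal H$ consists of the markets with the following properties.

- **(A1) Selection is adverse.** The function $s(u,w)$ is nonincreasing in $w$, and $b(u,w)$ is nondecreasing in $u$. A more eager partner is thus worse news.
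- **(A2) Traders coordinate.** At every offer they play a Bayes–Nash equilibrium that maximizes their *surplus*, the sum of their expected payoffs. One exists by Lemma 12. The choice among maximizers is part of the market.
- **(A3) Public prices induce cutoffs.** At a public offer $(p,q)$, the seller accepts iff $U\le\alpha(p,q)$ and the buyer accepts iff $W\le\beta(p,q)$.

Some assumption like (A2) is necessary, because universal rejection is always an equilibrium.

For $M\ge1$, the class $\mathcal S(M)\subset\mathcal H$ of *stable* markets requires supply and demand functions $\mathsf S,\mathsf D:[0,1]^2\to[0,1]$ with three properties.

- **(S1)** The cutoff $\mathsf S(p,\beta)$ is a best reply of the seller at price $p$ to the buyer cutoff $\beta$. Likewise $\mathsf D(q,\alpha)$ is a best reply of the buyer. Moreover $\mathsf S(0,\cdot)=\mathsf D(1,\cdot)=0$ and $\mathsf S(1,\cdot)=\mathsf D(0,\cdot)=1$.
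- **(S2)** Both functions are $M$-Lipschitz in the price. In the second argument they have Lipschitz constants $L_S,L_B\le M$ with $L_SL_B\le1-1/M$.
- **(S3)** At a public offer the traders play the unique solution of $\alpha=\mathsf S(p,\beta)$, $\beta=\mathsf D(q,\alpha)$.

A market *obeys the laws of supply and demand* if $\alpha(x,x)$ is nondecreasing and $\beta(x,x)$ is nonincreasing in $x$. Every private-values law with density at most $M$, as in [1], obeys them and lies in $\mathcal S(M)$ with $L_S=L_B=0$.

In an *Akerlof market* the signals are independent and both values depend only on $u$, with $s$ strictly increasing and $b$ nondecreasing. The seller accepts iff $s(U)\le P_t$. The buyer accepts iff the seller accepts with positive probability and $\mathbb E[b\mid\text{seller accepts}]\ge Q_t$.

This play satisfies (A2). Indeed, in any equilibrium with trade the seller must use this strategy, and a buyer who accepts ties only raises her payoff. Akerlof markets therefore lie in $\mathcal H$.

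**Objective and benchmark.** Let $g_\nu(x)\in[0,1]$ be the expected gain $\mathbb E[(b-s)\mathbf 1\{\text{trade}\}]$ at the public offer $(x,x)$. The regret and the total subsidy are

$$R_T=\sup_{x}\sum_{t=1}^T g_{\nu_t}(x)-\mathbb E\sum_{t=1}^T(b_t-s_t)\mathbf 1\{\text{trade}_t\},\qquad \mathrm{Sub}_T=\sum_{t=1}^T(P_t-Q_t)^+\mathbf 1\{\text{trade}_t\}.$$

Subsidies are not netted against profits. An algorithm has *cap* $\varepsilon$ if $P_t\le Q_t+\varepsilon$ almost surely in every round. Cap $0$ is weak budget balance.

## 3 The Public-Price Lower Bound

**Theorem 1 (Public prices need subsidies).**

(i) *There is a constant $c>0$ such that the following holds for every $B\ge0$. If a public-price algorithm has $\mathbb E\,\mathrm{Sub}_T\le B$ on every fixed market in $\mathcal S(12)$, then on one of them*

$$R_T\ \ge\ \frac{cT}{(1+B)^{1/3}}-96B.$$

(ii) *There are two markets in $\mathcal H$, with independent signals and two types per side, such that every public-price algorithm has $R_T+\mathbb E\,\mathrm{Sub}_T\ge T/300$ on one of them, held fixed.*

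In part (i) the seller knows her own value, and the two values have joint density at most $24$. The value distributions thus belong to the bounded-density class of [1, 3]. The only change is that the buyer does not know his value.

*Proof sketch.* The base market for (i) has an interval of optimal prices, along which buyer participation $\beta$ varies. We perturb the joint density on lemons sellers and on a short interval of buyer signals. This leaves every best reply to a cutoff unchanged and creates one better price.

The perturbation affects the feedback only when the marginal seller holds a lemon and buyers still participate. That requires a constant subsidy. Finding one of $K$ perturbations of height about $1/K$ therefore costs about $K^3$.

In (ii), the two markets differ in a parameter that only one participation pattern would reveal. Whenever that pattern is sustainable, a larger one is too, so the traders never play it. Appendix A gives both proofs.

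## 4 The Optimal Subsidy Frontier for Public Prices

Fix a stable market and a price $x$. Write $(\alpha_0,\beta_0)$ for the cutoffs at $(x,x)$, and let $\Gamma(\alpha,\beta)=\mathbb P(U\le\alpha,W\le\beta)$. Lemma 8 gives

$$g_\nu(x)=\int_0^1\varphi_x(z)\,dz,\qquad \varphi_x(z)=\begin{cases}\Gamma(\mathsf S(z,\beta_0),\beta_0),&z<x,\\ \Gamma(\alpha_0,\mathsf D(z,\alpha_0)),&z\ge x.\end{cases}\tag{1}$$

The next subroutine evaluates $\varphi_x(z)$. It offers $z$ to one side and searches for a price that restores the other side's participation.

> **Subroutine $\mathrm{Hold}(x,z,\eta)$, for $z<x$.** Each posting is repeated $\lceil3\eta^{-2}\log T\rceil$ times.
>
> 1. Post $(x,x)$ and let $\widehat\beta$ be the buyer's acceptance frequency. Say that a price $q$ *passes* if posting $(z,q)$ gives a buyer acceptance frequency of at least $\widehat\beta-2\eta$.
> 2. Set $[l,r]=[z,1]$ if $z$ passes, and $[l,r]=[0,z]$ otherwise.
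> 3. Repeat $\lceil\log_2(1/\eta)\rceil$ times: if the midpoint passes, it replaces $l$, and otherwise it replaces $r$.
> 4. Post $(z,l)$ and return the frequency of trade.

For $z\ge x$ the roles are exchanged. The buyer is offered $z$, and the seller's price is searched using her acceptance frequency. The initial bracket is $[0,z]$ if $z$ passes and $[z,1]$ otherwise. A passing midpoint replaces $r$, and the last posting is $(r,z)$.

> **Algorithm 1: Multilevel equilibrium probing.** Input: $T,M,B$.
>
> 1. Set $A=1+(1+M)(4+M^3)$. Let $J\ge1$ be the largest integer for which step 2, whose length is deterministic, takes at most $B$ rounds. If there is none, post one single price throughout.
> 2. For each $x\in\{j2^{-J}:1\le j\le2^J\}$ and each level $\ell=1,\dots,J$, repeat the following $n_\ell=\lceil6J^24^{J-\ell}\log T\rceil$ times.
>    - Draw $z$ uniformly from $[0,1]$.
>    - Compute $Z_i=\mathrm{Hold}(x,z,2^{-i})$ for $i=\ell,\ell-1$, with $Z_0:=0$.
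>    - Record $Z_\ell-Z_{\ell-1}$, clipped to $[-3A2^{-\ell},3A2^{-\ell}]$.
> 3. Let $\widehat g(x)$ be the sum over levels of the average record. Post a maximizer of $\widehat g$ to both sides in all remaining rounds.

**Theorem 2 (Achieving the public-price frontier).** *Let $M\ge1$ and $0\le B\le T^{3/4}$. On every fixed market in $\mathcal S(M)$, Algorithm 1 has $\mathrm{Sub}_T\le B$ surely, and*

$$R_T\le C(M)\,\frac{T\log^2T}{(1+B)^{1/3}}.$$

*If the market also obeys the laws of supply and demand, then $\mathrm{Sub}_T=0$ with probability at least $1-1/T$.*

*Proof sketch.* A level-$\ell$ record costs $\widetilde O(4^\ell)$ rounds and has magnitude $O(2^{-\ell})$. Each level can therefore be averaged to accuracy $\delta$ in $\widetilde O(\delta^{-2})$ rounds, and the level means telescope. A grid of $1/\delta$ prices costs $\widetilde O(\delta^{-3})$ rounds. Under the laws of supply and demand, the first test in Hold passes, and the search stays among budget-balanced pairs. Appendix B contains the details.

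## 5 Restoring Learnability with Private Offers

For prices $p>0$ and $q<1$ and a rate $\gamma$, define the offer $O_\gamma(p,q)$ by

$$\mu_S=(1-\gamma)\delta_p+\gamma\,\mathrm{Unif}[0,p],\qquad \mu_B=(1-\gamma)\delta_q+\gamma\,\mathrm{Unif}[q,1].$$

We call $p$ and $q$ the *main prices*. A trader whose price comes from the uniform component is *probed*.

Given an integer $K\ge2$, we use one of two grids:

- the *subsidized grid*, with $p_j=\min\{1,\frac{j+1}K\}$ and $q_j=\max\{0,\frac{j-2}K\}$ for $1\le j\le K$;
- the *balanced grid*, with $p_j=q_j=j/K$ for $1\le j\le K-1$.

> **Algorithm 2: Exponential weights with private probes.** Set $\gamma=1/K$ and $\eta=\sqrt{\log K/(2TK^2)}$. In round $t$:
>
> 1. Draw $j_t$ from the distribution $w_t(j)\propto\exp(-\eta\sum_{\tau<t}\widehat\ell_\tau(j))$, and announce $O_\gamma(p_{j_t},q_{j_t})$.
> 2. Let $E_S,E_B$ indicate that the seller and the buyer were probed, and let $X$ indicate trade.
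> 3. Set
> $$\widehat\ell_t(j)=\frac{\mathbf 1\{j=j_t\}}{\gamma\,w_t(j)}\Big[E_S\big(1-p_jX\big)+E_B\big(1-(1-q_j)X\big)\Big].$$

**Theorem 3 (Private offers restore learnability).**

(i) *With the subsidized grid, Algorithm 2 has cap $3/K$, and on every sequence in $\mathcal H$,*

$$R_T\le3K\sqrt{T\log K}+7T/K.$$

*For $T^{-1/2}\le\varepsilon\le T^{-1/4}$, the choice $K=\lceil3/\varepsilon\rceil$ gives cap $\varepsilon$ and regret $O(\sqrt{T\log T}/\varepsilon)$.*

(ii) *With the balanced grid and $K=1+\lceil T^{1/4}\rceil$, it has cap $0$, and $R_T=O(M^3T^{3/4}\sqrt{\log T})$ on every sequence in $\mathcal S(M)$.*

*Proof sketch.* Take the equilibrium at the benchmark price and improve both prices by $\gamma$. Its participants face two changes. New partners may enter, which helps them by (A1). Probes may select bad partners, which the price improvement offsets. A fixed-point argument then gives an equilibrium that keeps all the original participants.

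In whichever equilibrium is played, the probes estimate the traders' surplus at the main prices without bias. This leaves a $K$-armed bandit with variance $O(1/\gamma)$. Appendix C gives the proof.

For large enough $M$, the rate in (ii) is optimal up to logarithms, since $\Omega(T^{3/4})$ holds already for private values [1, 3]. The rate in (i) is optimal as well.

**Theorem 4 (The private-offer lower bound).** *There are constants $c,c_0,T_0>0$ such that the following holds for $T\ge T_0$ and $0\le\varepsilon\le c_0T^{-1/4}$. For every algorithm with private offers, two-bit feedback and cap $\varepsilon$, some sequence of Akerlof markets gives*

$$R_T\ge c\min\{T,\sqrt T/\varepsilon\}.$$

*Proof sketch.* We draw a new market in every round. Each of $K\approx1/\varepsilon$ candidate prices is viable at random, and then leaves the buyer only $O(\varepsilon)$ surplus. At one unknown price, viability is correlated at strength $\delta$ with the sellers' surplus.

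To detect this correlation, the learner must test viability and probe the seller in the same round. The buyer withdraws unless the probing rate is $O(\varepsilon)$. Identification therefore takes about $K/(\varepsilon\delta^2)$ rounds, so $\delta\approx1/(\varepsilon\sqrt T)$ goes undetected. Appendix D proves this for arbitrary lotteries.

## 6 Further Discussion

**Comparison with private values.** With private values, probes do not affect the other trader, so $\gamma$ can be tuned separately from $K$. The calculation of Appendix C then gives regret $\widetilde O(\sqrt{TK/\gamma}+\gamma T+T/K)$. For $\varepsilon\le T^{-1/4}$ this is $\widetilde O(T^{2/3}\varepsilon^{-1/3})$, the usual rate for this grid (compare [5, 7]). At $\varepsilon=T^{-1/2}$, adversarial private values thus allow regret $\widetilde O(T^{5/6})$, whereas changing Akerlof markets force $\Omega(T)$.

**Profits cannot always finance the subsidy.** An algorithm is *globally budget balanced* if its total profit is almost surely nonnegative on every sequence in $\mathcal H$. For private values, this constraint is compatible with sublinear regret [5].

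**Proposition 5.** *Every globally budget balanced algorithm, even with private offers, has $R_T\ge T/32$ on some fixed Akerlof market.*

*Proof.* For $z\in(\frac12,1)$, let

$$s(u)=\frac{1+u}4,\qquad b(u)=\frac14+\frac u2-\frac{(u-z)(3u-z)}{16}.$$

The function $b$ is increasing with values in $[0,1]$. Its average over $[0,\alpha]$ is $s(\alpha)-(\alpha-z)^2/16$. Hence an offer with $P_t\le Q_t$ is accepted by the buyer only if $Q_t=s(z)$, and it earns no profit.

Suppose that $t$ is the first round in which the algorithm has $P_t>Q_t$ with positive probability on this market. Replace the market of round $t$ by $s\equiv0$, $b\equiv1$, and all later markets by $s\equiv1$, $b\equiv0$, with truthful traders. The total profit is then negative with positive probability. So no such round exists.

Until $Q_t=s(z)$, the buyer rejects and the feedback does not depend on $z$. For all but countably many $z$, this price is therefore almost surely never offered, and no trade occurs. Meanwhile $g_\nu(s(z))=z^2/8\ge1/32$. ∎

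## 7 Conclusion and Limitations

Under (A1)–(A3), adverse selection makes learnability depend on subsidies and on who sees the prices. We determined, up to logarithms, the tradeoff between regret and subsidy for public prices on fixed stable markets, and for private offers on changing markets. Both frontiers cover subsidies up to a constant multiple of the level at which regret reaches $T^{3/4}$.

Several restrictions remain. The traders know the market and coordinate on their best equilibrium, and the learner uses only take-it-or-leave-it offers. Signals are one-dimensional. Our hard instances do not satisfy the single-crossing condition that $b-s$ decreases in both signals. Theorem 4 uses changing markets and a per-trade cap, so the private-offer frontier is open for a fixed unstable market and for a total subsidy budget.

## A Proof of Theorem 1

Here and in Appendix D we use a standard change-of-measure bound. Let $\mathbb P_0,\dots,\mathbb P_K$ be laws of the history, and let $N_1,\dots,N_K\ge0$ be functions of the history with $\sum_kN_k\le T$. Pinsker's and Jensen's inequalities give

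$$\frac1K\sum_k\mathbb E_kN_k\le\frac TK+T\sqrt{\frac1{2K}\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)}.\tag{2}$$

The right side is at most $T/2$ if $K\ge4$ and the average divergence is at most $1/8$.

### A.1 The stable hard family

For $\alpha>0$, let $\zeta(\alpha)$ be the positive root of $\alpha\zeta(\alpha+\zeta)=1/32$. This function is decreasing, and

$$\zeta(\tfrac14)=\tfrac14,\qquad \tfrac1{20}<\zeta(\tfrac34)\le\tfrac1{18},\qquad \zeta(1)<\tfrac1{32}.$$

**Lemma 6 (Quality profile).** *There is a convex function $Y$ on $[0,1]$, with $Y=0$ on $[0,\frac14]$ and $0\le Y'\le3$, such that $z(\alpha):=Y(\alpha)/\alpha-\alpha$ satisfies $z\le\zeta$, with equality on $[\frac34,1]$.*

*Proof.* The function $\log\alpha+\log\zeta+\log(\alpha+\zeta)$ is concave on the positive quadrant, so its level curve $\zeta(\cdot)$ is convex. Implicit differentiation gives

$$\zeta'=-\frac{\zeta(2\alpha+\zeta)}{\alpha(\alpha+2\zeta)}.$$

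Hence $\zeta'\ge-2\zeta/\alpha$. Also $\zeta'\ge-1$ whenever $\zeta\le\alpha$, that is, for $\alpha\ge\frac14$.

Put $y=\alpha^2+\alpha\zeta$. On $[\frac14,1]$ we have $y''=2+2\zeta'+\alpha\zeta''\ge0$ and $|y'-2\alpha|\le\zeta$. Since $y(\frac34)<0.61$ and $y'(\frac34)>1.44$, the tangent to $y$ at $\frac34$ is negative on $[0,\frac14]$.

Let $Y$ be the positive part of this tangent on $[0,\frac34]$, and let $Y=y$ on $[\frac34,1]$. Then $Y$ is convex and $Y\le y$, which gives all the claims. ∎

Define the values

$$s(u,w)=\frac{1+u}4,\qquad b(u,w)=\frac{1+Y'(u)-w}4,$$

taking a one-sided derivative at the kink. The base market $\nu_0$ has independent signals.

Split $[\frac1{32},\frac1{20}]$ into $K$ disjoint intervals $I_k$ of length $2\eta$, where $\eta=3/(320K)$. Let $\phi_k$ be $+1$ on the left half of $I_k$ and $-1$ on the right half. Let $\psi$ be $+1$ on $(\frac18,\frac3{16}]$ and $-1$ on $(\frac3{16},\frac14]$. Both functions vanish elsewhere.

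The market $\nu_k$ has the same values and signal density $1+\frac12\psi(u)\phi_k(w)$. Its marginals are uniform. Write $\Phi_k(\beta)=\int_0^\beta\phi_k$, which is a tent of height $\eta$ on $I_k$.

We have $Y'=0$ on $[0,\frac14]$ and $\int\psi=0$. In every one of these markets, therefore,

$$\mathbb E[b\mid U\le\alpha,W=w]=\tfrac14\big(1+Y(\alpha)/\alpha-w\big).$$

So all of them have the same best replies,

$$\mathsf S(p,\beta)=[4p-1]_0^1,\qquad\mathsf D(q,\alpha)=[1+Y(\alpha)/\alpha-4q]_0^1.$$

Here the brackets denote clipping to $[0,1]$, and $Y(0)/0:=0$. Conditions (S1) and (S2) hold with $M=12$, $L_S=0$ and $L_B=12$.

At public offers, let the traders play the fixed point of these maps. The density is positive, so in any equilibrium with trade the seller is truthful and the buyer's reply is unique. Thus the fixed point maximizes surplus. At other offers, select any maximizer. All these markets lie in $\mathcal S(12)$, and they share the same map $(p,q)\mapsto(\alpha,\beta)$.

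**Lemma 7 (Rewards and information).** *Let $k\ge1$. Fix a public offer with cutoffs $(\alpha,\beta)$, and let $G_k$ and $d_k$ be its expected gain and expected subsidy under $\nu_k$.*

(a) *We have $\sup_xg_{\nu_k}(x)\ge\frac1{256}+\frac\eta{2048}$, and*

$$G_k\le\frac1{256}+96d_k+\frac\eta{2048}\mathbf 1\{\beta\in I_k\}.$$

(b) *The feedback laws under $\nu_0$ and $\nu_k$ agree unless $\alpha\in(\frac18,\frac14)$ and $\beta\in I_k$. In that case their divergence is $O(\eta^2)$, and the expected subsidy $d_0$ under $\nu_0$ is at least $2^{-13}$.*

*Proof.* We may assume $\alpha\beta>0$. The best-reply formulas then give $p-q\ge(\beta-z)/4$, where $z=z(\alpha)$. The gain under $\nu_0$ is

$$G_0=\frac{\alpha\beta}4\Big(z-\beta+\frac{\alpha+\beta}2\Big).$$

We first show that $G_0\le\frac1{256}+96d_0$.

If $\beta\le z$, then $G_0$ is increasing in $\beta$ on $[0,z]$. Hence $G_0\le\alpha z(\alpha+z)/8\le\frac1{256}$.

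If $\beta>z$, then $G_0\le\alpha\beta(\alpha+\beta)/8$. This is at most $\frac1{256}$ for $\beta\le\frac1{64}$. For larger $\beta$,

$$\alpha\beta(\alpha+\beta)\le\tfrac1{32}+3\alpha(\beta-z^+)\le\tfrac1{32}+12d_0/\beta\le\tfrac1{32}+768d_0.$$

Now consider $\nu_k$. If $\alpha<\frac14$, then $b\le s$ on every trade, so $G_k\le0$. If $\alpha\ge\frac14$, then $d_k=d_0$ and

$$G_k-G_0=-\tfrac12\Phi_k(\beta)\int s\psi\,du=\frac{\Phi_k(\beta)}{2048}.$$

This proves the upper bound in (a).

At the single price $(1+\alpha)/4$ with $\alpha\in[\frac34,1]$, we have $\beta=\zeta(\alpha)$ and $G_0=\frac1{256}$. One such price puts $\beta$ at the center of $I_k$, which proves the lower bound in (a).

For (b), the four feedback probabilities change by $\pm\frac12\Phi_k(\beta)\int_0^\alpha\psi$. This vanishes outside the stated region. Inside it, the change is at most $\eta$ and all four probabilities exceed an absolute constant under both laws, so $\mathrm{KL}\le\chi^2=O(\eta^2)$. There we also have $z=-\alpha$, so $p-q\ge\frac1{32}$, while $\alpha\beta\ge\frac1{256}$. ∎

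*Proof of Theorem 1(i).* By Lemma 7(b), the expected number of informative rounds under $\nu_0$ is at most $2^{13}B$. Each such round is informative for only one $k$. The chain rule gives

$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=O(B/K^3).$$

Take $K=\lceil C(1+B)^{1/3}\rceil$ for a large constant $C$, and let $N_k$ count the rounds with $\beta\in I_k$. By (2), some $k$ has $\mathbb E_kN_k\le T/2$. On $\nu_k$, Lemma 7(a) gives $R_T\ge\eta T/4096-96B$. ∎

### A.2 Two unstable markets

Each trader has type 1 if their signal is at most $\frac12$, and type 2 otherwise. The signals are independent. Values and prices are given in hundredths. Rows are seller types and columns are buyer types.

$$\text{Market I:}\quad s=\begin{pmatrix}59&11\\60&50\end{pmatrix},\quad b=\begin{pmatrix}44&40\\86&50\end{pmatrix}.$$

$$\text{Market II:}\quad s=\begin{pmatrix}56&14\\60&50\end{pmatrix},\quad b=\begin{pmatrix}41&40\\89&50\end{pmatrix}.$$

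Both satisfy (A1). Let *pattern* $(i,j)$ mean that seller types up to $i$ and buyer types up to $j$ accept. Call it *sustainable* if all these types get nonnegative expected payoff.

| Pattern | Sustainable in either market iff | $400\times$ gain in I | $400\times$ gain in II |
|---|---|---|---|
| $(1,2)$ | $p\ge35,\ q\le40$ | 14 | 11 |
| $(2,1)$ | $p\ge60,\ q\le65$ | 11 | 14 |
| $(2,2)$ | $p\ge55,\ q\le45$ | 40 | 40 |

Pattern $(1,1)$ needs at least $p\ge56$ and $q\le44$, and then $(2,2)$ is sustainable. Pattern $(2,2)$ is also sustainable whenever both $(1,2)$ and $(2,1)$ are. Hence the largest sustainable pattern is well defined and is the same in both markets.

Let the traders play this pattern, and let everyone reject if no pattern is sustainable. This is an equilibrium: the excluded type in $(1,2)$ faces $p<55$, and the excluded type in $(2,1)$ faces $q>45$.

We check (A2). In any equilibrium with trade, values are strictly monotone in the trader's own type. So type 1 accepts surely whenever type 2 accepts with positive probability. Let $(i,j)$ be the highest accepting types.

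By (A1), every accepting type has nonnegative payoff against its highest accepting partner type, and against all higher ones. Raising participation to the full pattern $(i,j)$ therefore gives a sustainable pattern and lowers no payoff. For the same reason, passing to the largest sustainable pattern lowers no payoff. So the specified play maximizes surplus. At non-public offers, select any maximizer.

*Proof of Theorem 1(ii).* The history has the same law in both markets, and both have benchmark $14/400$ per round. Pattern $(2,2)$ needs a subsidy of at least $40/400$. Averaged over the two markets, gain minus subsidy is therefore at most $12.5/400$ in every round. Thus the average of $R_T+\mathbb E\,\mathrm{Sub}_T$ is at least $1.5T/400>T/300$. ∎

## B Proof of Theorem 2

### B.1 The surplus identity and Lipschitz control

**Lemma 8 (Surplus identity).** *In any market, fix the probability $\bar f_B(w)$ that a buyer with signal $w$ accepts. Let $\pi(z)$ be the probability of trade when the seller is offered $z$ and best replies. Then her expected payoff at price $p$ is $\int_0^p\pi(z)\,dz$. Symmetrically, the buyer's expected payoff at $q$ is the integral of his trade probability over $[q,1]$.*

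*Proof.* Let $m(u)=\mathbb E[\bar f_B(W)\mid U=u]$. When $m(u)>0$, let

$$\sigma(u)=\mathbb E[s\bar f_B(W)\mid U=u]/m(u)\in[0,1].$$

Accepting $z$ yields $m(u)(z-\sigma(u))$. So type $u$ earns

$$m(u)(p-\sigma(u))^+=\int_0^pm(u)\mathbf 1\{z>\sigma(u)\}\,dz.$$

Except at $z=\sigma(u)$, the integrand is her probability of trade. Integrating over $u$ finishes the proof. ∎

At a single price the gain equals the sum of the two payoffs, so (1) follows.

**Lemma 9 (Lipschitz control).** *Let $\Lambda=M^3$. In a market of $\mathcal S(M)$, changing a public offer by $(\Delta p,\Delta q)$ changes each cutoff by at most $\Lambda(|\Delta p|+|\Delta q|)$. It changes the expected gain by at most twice this amount.*

*Proof.* By (S2) and (S3),

$$|\Delta\alpha|\le M|\Delta p|+L_S|\Delta\beta|,\qquad|\Delta\beta|\le M|\Delta q|+L_B|\Delta\alpha|.$$

Substitute each inequality into the other and use $1-L_SL_B\ge1/M$. For the gain, note that the marginals are uniform and $|b-s|\le1$. ∎

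### B.2 Accuracy of the estimates

**Lemma 10 (One evaluation).** *Except with probability $T^{-4}$, a call $\mathrm{Hold}(x,z,\eta)$ in Algorithm 1 returns a value within $A\eta$ of $\varphi_x(z)$. On the same event, it pays no subsidy if the market obeys the laws of supply and demand.*

*Proof.* By symmetry, assume $z<x$. By Hoeffding's inequality, each frequency is within $\eta$ of its mean except with probability $2T^{-6}$. There are at most $T$ frequencies. Work on the event that all of them are accurate.

A passing $q$ then has $\beta(z,q)\ge\beta_0-4\eta$, and a failing $q$ has $\beta(z,q)\le\beta_0$. Also $\beta(z,0)=1$ and $\beta(z,1)=0$. So throughout the search,

$$\beta(z,l)\ge\beta_0-4\eta,\qquad\beta(z,r)\le\beta_0.$$

At the end $r-l\le\eta$, and Lemma 9 gives $|\beta(z,l)-\beta_0|\le(4+\Lambda)\eta$.

The trade probability at $(z,l)$ is $\Gamma(\mathsf S(z,\beta),\beta)$ with $\beta=\beta(z,l)$. This expression is $(1+M)$-Lipschitz in $\beta$. Adding the last sampling error gives the bound $A\eta$.

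Under the law of demand, $\beta(z,z)\ge\beta_0$. Then $z$ passes, and every buyer price in the search is at least $z$. ∎

**Lemma 11 (Multilevel estimate).** *Let $\delta=2^{-J}$. With probability at least $1-2T^{-2}$, we have $|\widehat g(x)-g_\nu(x)|\le5A\delta$ at every grid price. Step 2 takes $O(8^JJ^4\log^2T)$ rounds.*

*Proof.* Since step 2 fits in $T$ rounds, there are at most $T$ pairs $(x,\ell)$, and $\delta\ge1/T$.

By Lemma 10, a level-$\ell$ record is clipped with probability at most $2T^{-4}$. This includes $\ell=1$, because $|Z_0-\varphi_x(z)|\le A$. Clipping changes a record by at most $1$.

The means of the unclipped differences telescope to $\mathbb EZ_J$. By (1) and Lemma 10, this is within $A\delta+T^{-4}$ of $g_\nu(x)$. The total bias is therefore at most $A\delta+3JT^{-4}\le2A\delta$.

The records at one level are i.i.d. and lie in an interval of length $6A2^{-\ell}$. Their average deviates from its mean by more than $3A\delta/J$ with probability at most

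$$2\exp\Big(-\frac{n_\ell4^{\ell-J}}{2J^2}\Big)\le2T^{-3}.$$

A union bound proves the accuracy claim.

A level-$\ell$ record takes $O(J4^\ell\log T)$ rounds. Multiplying by $n_\ell$ and summing over $J$ levels and $2^J$ prices gives the length. ∎

### B.3 Completion of the proof

Only step 2 can pay a subsidy, and it pays at most $1$ per round. Hence $\mathrm{Sub}_T\le B$. The claim of zero subsidy follows from Lemma 10 and a union bound over at most $T$ calls.

If no $J$ fits, then $B=O(\log^2T)$ and the bound $R_T\le T$ suffices. Otherwise $J=O(\log T)$, and the maximality of $J$ gives

$$\delta=O\big(\log^2T/(1+B)^{1/3}\big).$$

Each round of step 2 has regret at most $2$. By Lemmas 9 and 11, with probability at least $1-2T^{-2}$ the committed price is $(10A+4\Lambda)\delta$-optimal. Thus

$$R_T\le2B+(10A+4\Lambda)\delta T+1.$$

Finally, $B\le T^{3/4}$ implies $B\le2T/(1+B)^{1/3}$. ∎

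## C Proof of Theorem 3

### C.1 Equilibria that survive probing

The following existence argument is the standard one of [18].

**Lemma 12 (Existence).** *Fix signals, values and an offer. Suppose that each trader is forced to accept on a given measurable set of signal–price pairs. The resulting game has an equilibrium. When nothing is forced, some equilibrium maximizes surplus.*

*Proof.* A seller strategy is an element of $L^\infty(du\otimes\mu_S)$ with values in $[0,1]$ that equals $1$ on the forced set. These strategies form a convex, weak\*-compact set. The same holds for the buyer.

Each payoff is a bilinear form with an integrable kernel, because the signals have a density. Approximate the kernel in $L^1$ by finite sums of products. This writes each payoff as a uniform limit of jointly weak\*-continuous functions, so it is jointly continuous.

By Glicksberg's theorem [19], a game has an equilibrium if its strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces, and each payoff is continuous and affine in its owner's strategy. The set of equilibria is closed, so the surplus attains its maximum there. ∎

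**Lemma 13 (A price improvement pays for probing).** *Let a market in $\mathcal H$ have surplus $\Sigma^*$ at the public offer $(p^*,q^*)$. Let $0<\gamma<1$, and suppose that*

$$p\ge\min\{1,p^*+\gamma\},\qquad q\le\max\{0,q^*-\gamma\}.$$

*Then the surplus at $O_\gamma(p,q)$ is at least $(1-\gamma)^2\Sigma^*$.*

*Proof.* Let $(\alpha,\beta)$ be the cutoffs at $(p^*,q^*)$. Define the sets of types that trade with positive probability there:

$$\mathcal U=\{u\le\alpha:\mathbb P(W\le\beta\mid U=u)>0\},\qquad\mathcal W=\{w\le\beta:\mathbb P(U\le\alpha\mid W=w)>0\}.$$

In the game for $O_\gamma(p,q)$, force these types to accept their main price. Take an equilibrium of the restricted game from Lemma 12. Let $\bar f_B(w)$ be the buyer's acceptance probability, averaged over his price. Then $\bar f_B\ge1-\gamma$ on $\mathcal W$.

For almost every $u\in\mathcal U$, the original equilibrium gives

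$$e(u):=\mathbb E[(p^*-s)\mathbf 1\{W\le\beta\}\mid U=u]\ge0.$$

We bound the payoff of such a type from accepting $p$, considering three ranges of $w$.

*Buyers with $w>\beta$.* Since $e(u)\ge0$ and $u\in\mathcal U$, some $w'\le\beta$ has $s(u,w')\le p^*$. By (A1), $s(u,w)\le p^*\le p$ for all $w>\beta$. These buyers contribute a nonnegative amount.

*Buyers in $[0,\beta]\setminus\mathcal W$.* By the definition of $\mathcal W$, they have conditional probability zero for almost every $u\le\alpha$.

*Buyers in $\mathcal W$.* The hypothesis implies $p\ge(1-\gamma)p^*+\gamma$. Since $p-s\ge p-1$,

$$(p-s)\bar f_B(w)\ge(1-\gamma)(p-s)-\gamma(1-p)\ge(1-\gamma)(p^*-s).$$

Accepting the main price therefore yields at least $(1-\gamma)e(u)\ge0$. The symmetric argument applies to the buyer, using $q\le(1-\gamma)q^*$.

Hence every forced action is optimal, and the profile is an equilibrium of the unrestricted game. Each main price is drawn with probability $1-\gamma$, and all other equilibrium payoffs are nonnegative. So this equilibrium has surplus at least $(1-\gamma)^2\Sigma^*$. By (A2), the equilibrium that is played has at least as much. ∎

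### C.2 Completion of the proof

Consider the equilibrium of $\nu_t$ at $O_\gamma(p_j,q_j)$. Let $\Sigma_t(j)$ be its surplus. Let $\Pi_t(j)\in[0,2]$ be the seller's expected payoff given her main price, plus the buyer's expected payoff given his.

A probed trader's expected payoff lies between zero and their payoff at the main price. Hence

$$(1-\gamma)\Pi_t(j)\le\Sigma_t(j)\le\Pi_t(j).\tag{3}$$

The gain from trade equals the surplus plus the platform's profit. The profit is at least $-3\gamma$, so the expected gain is at least $\Pi_t(j)-5\gamma$.

Condition on the past and on $j_t=j$. By Lemma 8, $\mathbb E[p_jX\mid E_S=1]$ is the seller's expected payoff at her main price. The analogous identity holds for the buyer. Averaging over $j_t$, we obtain, given the past,

$$\mathbb E\,\widehat\ell_t(j)=2-\Pi_t(j),\qquad\mathbb E\sum_jw_t(j)\widehat\ell_t(j)^2\le\frac{4K}\gamma=4K^2.$$

For nonnegative loss estimates, exponential weights on at most $K$ arms satisfies the following for every $j$ [20, proof of Theorem 3.1]:

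$$\sum_t\langle w_t,\widehat\ell_t\rangle-\sum_t\widehat\ell_t(j)\le\frac{\log K}\eta+\frac\eta2\sum_{t,i}w_t(i)\widehat\ell_t(i)^2.$$

Taking expectations shows that, for every $j$, the algorithm's expected total gain is at least

$$\sum_t\Pi_t(j)-3K\sqrt{T\log K}-5\gamma T.\tag{4}$$

*Part (i).* Given $x$, choose $j$ with $x\in[\frac{j-1}K,\frac jK]$. Apply Lemma 13 with $p^*=q^*=x$. Together with (3), it gives $\Pi_t(j)\ge g_{\nu_t}(x)-2\gamma$ for every $t$. Substituting into (4) proves the bound.

*Part (ii).* Given $x$, choose $1\le j\le K-1$ with $|x-j/K|\le\gamma$. Put $(p^*,q^*)=(\frac{j-1}K,\frac{j+1}K)$.

By Lemma 9, the gain at this public offer is at least $g_{\nu_t}(x)-4\Lambda\gamma$. The platform keeps at most $2\gamma$ of it. Lemma 13 and (3) then give $\Pi_t(j)\ge g_{\nu_t}(x)-(4\Lambda+4)\gamma$. Substituting into (4) finishes the proof. ∎

## D Proof of Theorem 4

### D.1 A random Akerlof market

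Fix an integer $K\ge4$ such that $h:=1/(80K)\ge\varepsilon$. For $0\le j\le2K$, put

$$x_j=\frac14+5hj,\qquad F_j=\frac12+\frac j{4K}.$$

Let $\mathcal K=\{K+1,\dots,2K\}$ index the candidate prices.

A *state* consists of a point $Z$ on the unit circle, a number $H\in[0,h]$, and bits $(a_j)_{j\in\mathcal K}$. Set $a_j=0$ for $j\notin\mathcal K$, and define

$$m=\frac18+\frac{Z_1}{200},\qquad n=\frac{1+Z_2}{200}.$$

The seller's signal range is divided into consecutive types $L,0,1,\dots,2K$. Within each type, her value increases linearly across the interval shown below. The buyer's value is the type's quality plus $H$.

| Type | Mass | Quality | Seller's value |
|---|---|---|---|
| $L$ | $m$ | $n/m$ | $[0,h]$ |
| $0$ | $\frac12-m$ | $(\frac18-n)/(\frac12-m)$ | $[x_0+3h,\ x_0+4h]$ |
| $j\ge1$ with $a_j=1$ | $\frac1{4K}$ | $x_j+F_{j-1}/4$ | $[x_j-h,\ x_j]$ |
| $j\ge1$ with $a_j=0$ | $\frac1{4K}$ | $x_j+F_{j-1}/4$ | $[x_j+3h,\ x_j+4h]$ |

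Type $L$ has quality at most $\frac1{12}$. Type $0$ has quality in $[0.30,0.34]$. The remaining qualities increase within $[\frac38,\frac58]$. So every state defines an Akerlof market.

The qualities are chosen so that types $L,0,\dots,j$ together have mass $F_j$ and average quality exactly $x_j$. Let

$$c_j=\frac{x_j-x_0}2+\sum_{i=1}^j\frac{x_j-x_i}{4K}\in\big[0,\tfrac18\big].$$

Trading exactly those types yields a gain within $5h$ of $m/4+c_j$.

Under the base prior $\rho_0$, all components of the state are independent, $Z$ and $H$ are uniform, and

$$\mathbb P(a_j=1)=\pi_j:=\frac1{64(1/32+c_j)}\in\big[\tfrac1{10},\tfrac12\big]\qquad(j\in\mathcal K).$$

For $k\in\mathcal K$ and $0<\delta\le\frac12$, let $\rho_k$ have density

$$1+\delta(a_k-\pi_k)\xi_k,\qquad\xi_k=\frac{Z_1+x_kZ_2}2,$$

with respect to $\rho_0$. The laws of $(Z,H)$ and of $(a,H)$ are the same under all these priors.

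A fresh state is drawn in each round. We analyze one round conditionally on the past, the announced offer and the buyer's price $q$. The seller's price then has a law $\mu$ supported on $[0,q+h]$, and the state still has its prior law.

### D.2 Rewards

Define the disjoint intervals $I_j=[x_j-2h,x_j+h]$.

**Lemma 14.** *If the buyer accepts, then either $q\le\frac18$, or $q\in I_j$ for some $j\in\mathcal K$ with $a_j=1$. Moreover, put $\kappa_k=\pi_k(1-\pi_k)/3200$. Under $\rho_k$:*

(a) *the expected gain of the round is at most $\frac1{64}+6h+\kappa_k\delta\,\mathbf 1\{q\in I_k\}$;*

(b) *the public price $x_k$ has expected gain at least $\frac1{64}-5h+\kappa_k\delta$.*

*Proof.* Suppose that the buyer accepts, and consider the highest type that accepts with positive probability. If it is $L$, then $q\le\frac1{12}+h\le\frac18$.

If it is $j\ge0$, then the average quality of accepting sellers is at most $x_j$. Hence $q\le x_j+h$, and every seller price is at most $x_j+2h$. Type $j$ can then accept only if $a_j=1$. It also needs a price above $x_j-h$, so $q\ge x_j-2h$. This proves the first claim.

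When $q\le\frac18$, only type $L$ can accept, and the gain is at most $n+h\le\frac1{64}+h$.

When $q\in I_j$, only types up to $j$ can accept. Since $b\ge s-h$ everywhere, the gain is at most $a_j(m/4+c_j)+6h$.

At the public price $x_k$, all types up to $k$ trade whenever $a_k=1$. The gain there is therefore at least $a_k(m/4+c_k)-5h$.

Finally, $\mathbb E_0\xi_k=0$ and $\mathbb E_0[\xi_km]=1/800$. So for $j\in\mathcal K$,

$$\mathbb E_k\big[a_j(m/4+c_j)\big]=\tfrac1{64}+\kappa_k\delta\,\mathbf 1\{j=k\}.$$

Both (a) and (b) follow. ∎

### D.3 Information

**Lemma 15.** *Let $\mathcal L_k$ be the law, under $\rho_k$, of the seller's price and the two acceptance bits. For every $q$ and $\mu$ as above,*

$$\sum_{k\in\mathcal K}\mathrm{KL}(\mathcal L_0\|\mathcal L_k)=O(h\delta^2).$$

*Proof.* All likelihood ratios lie in $[1-\delta,1+\delta]$, so

$$\mathrm{KL}(\mathcal L_0\|\mathcal L_k)\le\int\frac{(d\mathcal L_0-d\mathcal L_k)^2}{d\mathcal L_k}\le4\delta\,\mathrm{TV}(\mathcal L_0,\mathcal L_k).$$

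It suffices to show that $\sum_k\mathrm{TV}(\mathcal L_0,\mathcal L_k)=O(h\delta)$.

In a given state, let $F(p)$ be the mass of the sellers who accept $p$, and let $V(p)$ be their total quality. Let $\chi\in\{0,1\}$ be the buyer's decision.

Call $p$ *low* if $p<x_1-h$, and put $J_k=[x_k-h,x_k+4h)$ for $k\ge1$. For low $p$, the pair $(F(p),V(p))$ depends on the state only through $Z$. For $p\in J_k$, it depends only on $a_k$. For larger $p$ it is constant. In particular, $\mathbb EF(p)$ is the same under all priors.

If the buyer rejects in every state, the laws $\mathcal L_k$ therefore coincide. They also coincide if $q\le\frac18$, because the feedback then depends only on $(Z,H)$. By Lemma 14, we may assume that $q\in I_j$ for some $j\in\mathcal K$, and that the buyer accepts in some state. In particular, $\mu(J_k)=0$ for $k>j$.

**Step 1: probes are rare.** Let $\lambda(p)=\min\{1,p/h\}$ be the fraction of type $L$ that accepts $p$. Define the probability measure $\widetilde\mu=\lambda\mu/\int\lambda\,d\mu$. The buyer accepts iff

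$$\Psi:=\int\frac{V(p)-(q-H)F(p)}{\lambda(p)}\,d\widetilde\mu(p)\ge0.\tag{5}$$

We have $F/\lambda\in[0.12,1]$, $V/F\le x_j$ and $q-H\ge x_j-3h$. In a state where the buyer accepts, (5) thus implies

$$\int(x_j-V/F)\,d\widetilde\mu\le25h.$$

On $J_k$ we have $V/F\le x_k$. At low prices we have $V/F\le x_0\le x_j-\frac1{16}$. Consequently,

$$\widetilde\mu(\text{low})=O(h),\qquad\sum_k\big(|x_k-q|+h\big)\,\widetilde\mu(J_k)=O(h).\tag{6}$$

These bounds concern only $\mu$ and $q$, and not the state.

**Step 2: each bit has limited influence.** For a function $\Phi$ of the state, define

$$\mathrm{Inf}_k(\Phi)=\mathbb E_0\big|\Phi|_{a_k=1}-\Phi|_{a_k=0}\big|.$$

Flipping $a_k$ changes $\Psi$ by at most $\widetilde\mu(J_k)/(4K)$. Also, $\Psi$ increases in $H$ with slope at least $0.12$, and $H$ is uniform on an interval of length $1/(80K)$. Hence

$$\mathrm{Inf}_k(\chi)=O(\widetilde\mu(J_k)).\tag{7}$$

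For any bounded function $\omega$ of $(Z,H)$, conditioning on everything except $a_k$ gives

$$\big|\mathbb E_0[(a_k-\pi_k)\,\omega\,\Phi]\big|\le\|\omega\|_\infty\,\mathrm{Inf}_k(\Phi).\tag{8}$$

**Step 3: a reflection hides the perturbation from the buyer.** Put $q'=q-H$. At low prices, $V-q'F$ is a linear combination of $n-q'm$ and $\frac18-\frac{q'}2$, with coefficients that depend only on $p$. So, given $(a,H)$, the decision $\chi$ depends on $Z$ only through $Z_2-q'Z_1$.

There is a reflection of the circle that preserves $Z_2-q'Z_1$ and negates $Z_1+q'Z_2$. Decompose

$$\xi_k=\frac{Z_1+q'Z_2}2+\frac{(x_k-q')Z_2}2.$$

Let $\Phi$ be $\chi$ times any function of $a$. By the reflection, the first term contributes zero to $\mathbb E_0[(a_k-\pi_k)\xi_k\Phi]$. Applying (8) to the second term gives

$$|\mathbb E_k\Phi-\mathbb E_0\Phi|\le\delta\big(|x_k-q|+h\big)\,\mathrm{Inf}_k(\Phi).\tag{9}$$

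**Step 4: summing the changes.** Given $p$, the law of the two bits is determined by the means of $F(p)$, $\chi$ and $F(p)\chi$. The first mean does not change with $k$.

By (7) and (9), the mean of $\chi$ changes by

$$O\big(\delta(|x_k-q|+h)\,\widetilde\mu(J_k)\big).\tag{10}$$

If $p$ is not low, then (9) applies to $F(p)\chi$. Its influence is at most $\mathrm{Inf}_k(\chi)+\mathbf 1\{p\in J_k\}$. Since $\mu(J_k)\le\widetilde\mu(J_k)$, integrating over these prices again gives the bound (10).

If $p$ is low, then $F(p)\le\lambda(p)$, and $F(p)$ does not depend on $a$. By (7) and (8), the mean of $F(p)\chi$ changes by $O(\delta\lambda(p)\widetilde\mu(J_k))$. By (6),

$$\int_{\text{low}}\lambda\,d\mu\le\widetilde\mu(\text{low})=O(h).$$

So the low prices contribute $O(\delta h\,\widetilde\mu(J_k))$, which is also within (10).

Thus $\mathrm{TV}(\mathcal L_0,\mathcal L_k)$ is bounded by (10). Summing over $k$ and using (6) gives $O(h\delta)$. ∎

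### D.4 Completion of the proof

Choose

$$K=\big\lfloor\min\{\sqrt T,\ 1/(80\varepsilon)\}\big\rfloor,\qquad\delta=c_1K/\sqrt T,$$

where $c_1\le\frac12$ is a small constant. Let $\mathbb P_k$ be the law of the history when the states are i.i.d. from $\rho_k$. By Lemma 15 and the chain rule,

$$\frac1K\sum_{k\in\mathcal K}\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=O(Th\delta^2/K)=O(c_1^2).$$

Fix $c_1$ so that this is at most $\frac18$. Let $N_k$ count the rounds with $Q_t\in I_k$. By (2), some $k$ has $\mathbb E_kN_k\le T/2$.

For this $k$, compare the algorithm with the price $x_k$. By Lemma 14, the regret averaged over the sequence of markets is at least

$$\frac{\kappa_k\delta T}2-11hT\ \ge\ c_2K\sqrt T-\frac TK,$$

where $c_2>0$ is an absolute constant.

Take $c_0$ small and $T_0$ large, so that $K\ge4$ and $K^2\ge2\sqrt T/c_2$. The average regret is then at least

$$\frac{c_2K\sqrt T}2\ \ge\ c\min\{T,\sqrt T/\varepsilon\}.$$

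Some deterministic sequence of Akerlof markets has regret at least this average. ∎
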